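# Learning Empirical Evidence Equilibria up to a Sharp Coupling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in large decentralized systems often plan with simple statistical models of signals that their own actions help to produce. An Empirical Evidence Equilibrium (EEE) is a steady state of this feedback. Hamed, Marden and Shamma showed that greedy Q-value iteration converges to a given strict EEE when actions have a small enough effect on both the environment and the agents' own states. Their bound carries a factor that is exponential in the number of agents. We prove an explicit threshold that is independent of the number of agents and also yields existence and uniqueness of the EEE. When the uncoupled environment has positive transitions and agents remember their recent signals, the threshold is independent of the sizes of their state and action spaces and allows arbitrary control of local states. For a memoryless uncoupled environment the threshold is exact: with any smaller margin, the iteration can oscillate forever. The same threshold gives almost sure convergence when models are estimated along a single play of the game.

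## I. Introduction

Power grids, communication networks and commodity markets are populated by many decision makers, none of whom sees the whole system. A typical participant watches one signal, fits a simple model to it, and plans as though the signal were exogenous. Together, however, the participants move that signal, so each change of plan alters the evidence on which the next plans rest.

The Empirical Evidence Equilibrium (EEE) of Dudebout and Shamma [1] describes the rest points of this process. Hamed, Marden and Shamma [2] studied whether independent Q-value iteration reaches one. Their main theorem, the closest predecessor of ours, assumes an EEE at which every optimal action wins by a positive margin, and proves convergence under sufficiently weak coupling. Its proof works with the joint state of all agents. The resulting bound deteriorates exponentially with the population and with the number of signals each agent remembers. It also requires each agent to have little control over its own state.

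Related solution concepts include Berk–Nash equilibrium [3] and subjective equilibrium under beliefs of exogenous uncertainty [4]. Approximate subjective equilibria can be sought by randomized satisficing rules [5], [6]. Here we keep the greedy dynamics of [2] and ask how much coupling they tolerate.

Our tools come from several sources. Birkhoff's contraction theorem [7] underlies results on filter stability and robustness [8], [9] and on finite-window control [10]. Stationary distributions are compared through the fundamental matrix as in [11]. Bounding value errors by stagewise total variation distances follows Lobel and Parr [12]. For relative errors, we evaluate these distances by the reduction to biased coins used in differential privacy [13], [14]. This gives the horizon exponent $3/2$ familiar from variance bounds [15]. The idea of using a margin to freeze the greedy strategy is taken from [2].

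The present work confines each agent's model to a small set *whatever the other agents do*, so that their states never enter the bounds. This gives a threshold for existence, uniqueness and convergence (Theorem 3.4). We construct games showing that the threshold cannot be lowered (Theorem 3.5), and we remove the need for exact long-run frequencies (Theorem 3.6).

## II. The Stochastic Game Framework

We use the model of [1], [2], in which all sets are finite. The environment has state $w\in\mathcal W$. Agent $i\in\mathcal I$ has a local state $x_i\in\mathcal X_i$, a memory $z_i\in\mathcal Z_i$, an action $a_i\in\mathcal A_i$ and a signal $s_i\in\mathcal S_i$. With $a=(a_i)_i$, the dynamics are
$$w^+\sim\Phi(w,a),\qquad s_i\sim M_i(w),\qquad x_i^+\sim\varphi_i(x_i,s_i,a_i),\qquad z_i^+=l_i(z_i,s_i).$$
All draws are independent given their arguments. Signals that are impossible under every $w$ are discarded. Agent $i$ earns $g_i(x_i,a_i,s_i)$, with $|g_i|\le G_i$, and discounts by $\delta_i\in(0,1)$. We write $y_i=(z_i,x_i)$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\|\cdot\|_{r,\infty}$ is the largest absolute row sum.

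A strategy $\sigma_i$ assigns an action distribution to each $y_i$. A model $\mu_i$ assigns a signal distribution to each $y_i$. It defines the Bellman operator
$$(\mathcal T_{\mu_i}Q)(y_i,a_i)=\sum_{s_i}\mu_i(y_i)[s_i]\Big(g_i(x_i,a_i,s_i)+\delta_i\,\mathbb E_{x_i^+\sim\varphi_i}\max_{a_i'}Q\big(l_i(z_i,s_i),x_i^+,a_i'\big)\Big).$$
This is a $\delta_i$-contraction in the sup-norm, and we denote its fixed point by $Q^{\mu_i}$.

**Assumption 2.1.** Under every joint strategy $\sigma$, the chain $(w,z,x)$ has a unique stationary distribution, and every $y_i$ has positive mass under it.

The *consistent model* $\mu_i^\sigma(y_i)$ is the stationary conditional distribution of $s_i$ given $y_i$.

**Definition 2.2.** A pair $(\sigma,\mu)$ is an **EEE** if two conditions hold for every agent.

**Optimality:** each $\sigma_i(y_i)$ is supported on the maximizers of $Q^{\mu_i}(y_i,\cdot)$.

**Consistency:** $\mu_i=\mu_i^\sigma$.

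**Definition 2.3.** Fix action-independent kernels $\Phi_U$ and $\varphi_{U,i}$, and let
$$\varepsilon_\Phi=\max_a\|\Phi(a)-\Phi_U\|_{r,\infty},\qquad \varepsilon_\varphi=\max_{i,a_i}\|\varphi_i(\cdot,\cdot,a_i)-\varphi_{U,i}\|_{r,\infty}.$$
The **coupling value** of [2] is $\lambda=\varepsilon_\Phi+|\mathcal I|\varepsilon_\varphi$. The **local control** of agent $i$ is
$$c_i=\max_{x_i,s_i,a_i,a_i'}\mathrm{TV}\big(\varphi_i(x_i,s_i,a_i),\varphi_i(x_i,s_i,a_i')\big)\le\min\{1,\varepsilon_\varphi\}.$$
If $\Phi_U$ has positive entries, the **relative coupling** $\theta$ and the **forgetting rate** $\beta$ are given by
$$\theta=\max_{a,w,v}\Big|\frac{\Phi_{wv}(a)}{(\Phi_U)_{wv}}-1\Big|,\qquad \beta=\tanh\frac\Delta4,\qquad \Delta=\max_{w,w',v,v'}\log\frac{(\Phi_U)_{wv}(\Phi_U)_{w'v'}}{(\Phi_U)_{wv'}(\Phi_U)_{w'v}}.$$

Note that $\theta\le\varepsilon_\Phi/(2\min\Phi_U)$. Also, $\Delta=0$ exactly when $\Phi_U$ is memoryless, meaning that its rows are equal.

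**Definition 2.4.** Agent $i$ has **recall** $k$ if a fixed function of $z_i$ returns the last $k$ signals whenever at least $k$ updates have occurred. The memory may hold other information as well, and every memory has recall $0$.

## III. Q-Value Iteration Dynamics

Starting from any $Q^{(0)}$, the agents repeat three steps.

1. **Greedy policy update:** $\sigma_i^{(t)}(y_i)\in\arg\max_{a_i}Q_i^{(t)}(y_i,a_i)$.
2. **Consistent model update:** $\mu_i^{(t)}=\mu_i^{\sigma^{(t)}}$.
3. **Q-update:** $Q_i^{(t+1)}=\mathcal T_{\mu_i^{(t)}}Q_i^{(t)}$.

**Definition 3.1.** Let $\nu_i$ be a model and let $\sigma_i^*$ be a pure greedy strategy for $Q^{\nu_i}$. The **margin** of $\nu_i$ is
$$\xi_i=\min_{y_i,\ a_i\ne\sigma_i^*(y_i)}\big(Q^{\nu_i}(y_i,\sigma_i^*(y_i))-Q^{\nu_i}(y_i,a_i)\big).$$
Its **range** $R_i$ is the larger of two numbers: the oscillation (maximum minus minimum) of $g_i(x_i,\sigma_i^*(y_i),s_i)$ over $(y_i,s_i)$, and the largest oscillation of $g_i(x_i,a_i,\cdot)$. In particular, $R_i\le2G_i$.

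Given an EEE with margins $\xi_i$, the proof of [2, Theorem 3.4] gives convergence when
$$\xi_i>\frac{2(1+p_i^{\max})\,\kappa\,|\mathcal W||\mathcal Z_{-i}||\mathcal X_{-i}||\mathcal S_i|\sum_j|\mathcal A_j|}{m_i(1-\delta_i)^2}\,G_i\lambda. \tag{1}$$
Here $\kappa$ is a condition number of the joint chain, $m_i$ bounds the stationary masses of $y_i$ from below, and $p_i^{\max}$ is the largest entry of $M_i$. Our threshold uses the function
$$F_\delta(\omega)=\frac{\omega}{(1-\delta)\sqrt{1-\delta^2+\delta^2\omega^2}}.$$

**Assumption 3.2.** Each agent satisfies one of the following conditions, which defines its constants $\omega_i,L_i$ and its *baseline model* $\nu_i^U$.

**(A) Recall.** The kernel $\Phi_U$ is positive, $\theta<1$, and the agent has recall $k_i\ge0$. Set
$$\omega_i=\tanh\Big(\frac{1+\beta}{1-\beta}\operatorname{artanh}\theta+\Delta\beta^{k_i}\Big),\qquad L_i=F_{\delta_i}(\omega_i). \tag{2}$$
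The model $\nu_i^U(y_i)$ is the distribution of the next signal in the stationary uncoupled environment, given the $k_i$ signals recorded in $z_i$.

**(B) Single-agent regularity.** The uncoupled transition matrix $P_i$ of $(w,y_i)$ has a unique stationary distribution $\pi_i$, and $\underline\pi_i=\min_{y_i}\pi_i(y_i)>0$. With $\kappa_i=\|(I-P_i+\mathbf 1\pi_i)^{-1}\|_{r,\infty}$, set
$$\omega_i=\frac{\kappa_i(\varepsilon_\Phi+\varepsilon_\varphi)}{\underline\pi_i},\qquad L_i=\frac{\omega_i}{(1-\delta_i)^2}, \tag{3}$$
and require $\omega_i<1$. The baseline model is $\nu_i^U(y_i)=\pi_i(\cdot\mid y_i)M_i$.

Two models are *relatively $\omega$-close* if $|\mu-\nu|\le\omega(\mu+\nu)$ entrywise. They are *additively $\omega$-close* if $\mathrm{TV}(\mu(y),\nu(y))\le\omega$ for every $y$.

**Proposition 3.3.** *Fix an agent and drop its index. Let $\nu$ have greedy strategy $\sigma^*$, margin $\xi$ and range $R$, and let $0\le\omega<1$. Let $Q^{(t+1)}=\mathcal T_{\mu^{(t)}}Q^{(t)}$, where the models $\mu^{(t)}$ are either all relatively or all additively $\omega$-close to $\nu$. Put $L=F_\delta(\omega)$ in the first case, $L=\omega/(1-\delta)^2$ in the second, and $\Lambda=(1-c)\omega+cL$. Then:*

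*(i) $\|Q^{(t)}-Q^\nu\|_\infty\le2GL+\delta^t\|Q^{(0)}-Q^\nu\|_\infty$.*

*(ii) If $2\delta^t\|Q^{(0)}-Q^\nu\|_\infty<\xi-2R\Lambda$, then $\sigma^*$ is the only greedy strategy for $Q^{(t)}$.*

**Theorem 3.4.** *Let Assumptions 2.1 and 3.2 hold. For each agent, let $\nu_i$ be either $\nu_i^U$ or the consistent model of any joint strategy, with greedy strategy $\sigma_i^*$, margin $\xi_i$ and range $R_i$. Suppose that, for every $i$,*
$$\xi_i>2R_i\Lambda_i,\qquad\text{where }\Lambda_i=(1-c_i)\,\omega_i+c_iL_i. \tag{4}$$
*Then $(\sigma^*,\mu^*)$, with $\mu^*=\mu^{\sigma^*}$, is an EEE, and there is no other, pure or mixed. Moreover, let $t_0\ge 0$ be any integer with*
$$2\delta_i^{t_0}\|Q_i^{(0)}-Q^{\nu_i}\|_\infty<\xi_i-2R_i\Lambda_i\quad\text{for all }i.$$
*For every $t\ge t_0$ we have $(\sigma^{(t)},\mu^{(t)})=(\sigma^*,\mu^*)$ and*
$$\|Q_i^{(t)}-Q^{\mu_i^*}\|_\infty\le\delta_i^{t-t_0}\|Q_i^{(t_0)}-Q^{\mu_i^*}\|_\infty.$$

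For a fixed ergodic baseline, taking $\nu_i=\mu_i^*$ under (B) recovers the conclusion of [2, Theorem 3.4], with no dependence on the other agents' number or state spaces. Since $c_i\le\varepsilon_\varphi$, the discount factor now enters the threshold only at second order in the coupling. Taking $\nu_i=\nu_i^U$ gives a test that presupposes no equilibrium and requires solving one Markov decision problem per agent.

Under (A), no condition number or minimal mass appears, and $\varepsilon_\varphi$ is unrestricted. Because $F_\delta(\omega)\le\omega(1-\delta)^{-3/2}$, condition (4) holds as soon as
$$\frac{1+\beta}{1-\beta}\operatorname{artanh}\theta+\Delta\beta^{k_i}<\frac{\xi_i(1-\delta_i)^{3/2}}{4G_i}.$$

A guarantee remains even when there is no margin. Any two consistent models are $\omega_i$-close (Proposition A.1). Proposition 3.3(i) with $\nu=\mu_i^{(t)}$ therefore shows that the actions of $\sigma_i^{(t)}$ maximize $Q^{\mu_i^{(t)}}$ up to $4G_iL_i+O(\delta_i^t)$.

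We next turn to necessity. If $\Delta=0$, then (2) gives $\omega_i=\theta$, and (4) becomes
$$\xi_i>2R_i\,\theta\left(1-c_i+\frac{c_i}{(1-\delta_i)\sqrt{1-\delta_i^2+\delta_i^2\theta^2}}\right). \tag{5}$$

**Theorem 3.5.** *There are games satisfying Assumption 2.1 and condition (A) with the following properties.*

*(a) Let $\delta,\theta\in(0,1)$, $c\in[0,1]$, $k\ge0$ and $0<\xi<4[(1-c)\theta+cF_\delta(\theta)]$. Some game with $\Delta=0$, relative coupling $\theta=\varepsilon_\Phi$, $c_i\le\varepsilon_\varphi\le c$, discount factor $\delta$ and recall $k$ has an EEE with $R_i=2$ and $\xi_i>\xi$ for all $i$. Yet from some initialization with $\|Q_i^{(0)}\|_\infty\le G_i/(1-\delta)$, the strategies change infinitely often.*

*(b) Let $\beta,\delta\in(0,1)$ and $k\ge1$. Some one-agent game with $\theta=0$, forgetting rate $\beta$, discount factor $\delta$ and recall $k$ has two EEEs, each with range $2$ and margin greater than $\beta^{k+1}/2$.*

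By (a), the right side of (5) cannot be reduced at any value of the coupling, discount factor or local control. This includes the regime of [2], where $\varepsilon_\Phi$ and $\varepsilon_\varphi$ are both small. By (b), the recall term in (2) cannot be dropped, and its order $\beta^k$ is optimal.

Finally, step 2 uses exact long-run frequencies, which no agent observes. In the **online iteration**, agent $i$ plays a greedy action for $Q_i^{(h)}$ at stage $h$, breaking ties using only its own observations. It lets $\hat\mu_i^{(h)}(y_i)$ be the empirical distribution of the signals seen so far at $y_i$, chosen arbitrarily before the first visit. It then sets $Q_i^{(h+1)}=\mathcal T_{\hat\mu_i^{(h)}}Q_i^{(h)}$.

**Theorem 3.6.** *Under the hypotheses of Theorem 3.4, the online iteration almost surely plays $\sigma^*$ from some stage on, and $\hat\mu_i^{(h)}\to\mu_i^*$ and $Q_i^{(h)}\to Q^{\mu_i^*}$ for every $i$.*

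## IV. Numerical Illustration

The following example has strong local control and can be checked by hand.

**Example 4.1.** Take any number of agents, with $\mathcal W=\mathcal X_i=\mathcal A_i=\{\pm1\}$, $s_i=w$ and
$$\Phi_U=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$
Then $\Delta=2\log3$ and $\beta=1/2$. Each agent requests a position for the next stage and obtains $x_i^+=a_i$ with probability $0.9$. It earns $g_i=x_is_i$, discounts by $1/2$, and stores its last ten signals. The kernel $\Phi(a)$ may depend on the joint action in any way, subject to $\theta\le0.007$.

If $\ell$ is the latest signal, the baseline model gives the next signal mean $\ell/2$. The Bellman equation has the solution
$$Q^{\nu_i^U}(y_i,a_i)=0.5\,x_i\ell+0.1\,a_i\ell+0.1.$$
Hence $\xi_i=0.2$, $R_i=2$ and $c_i=0.8$. Equation (2) gives $\omega_i<0.02315$, so $2R_i\Lambda_i<0.19$. The strategy $a_i=\ell$ is therefore the unique EEE strategy, and both iterations reach it for every population size.

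In the same game $\lambda\ge0.8|\mathcal I|$, and the factor $|\mathcal Z_{-i}||\mathcal X_{-i}|/m_i$ in (1) is at least $2^{11|\mathcal I|}$.

## V. Conclusion

Greedy Q-value iteration reaches a unique EEE under a coupling threshold that can be checked one agent at a time, and the same threshold suffices for learning from a single trajectory. With a positive baseline and enough recall, only the agents' effect on the shared environment has to be small. The threshold is exact for memoryless baselines and has the optimal order in the recall length. We have not shown that the factor $(1+\beta)/(1-\beta)$ in (2), or the constants in (3), are optimal. The exact threshold for baselines with memory remains open.

## References

[1] N. Dudebout and J. S. Shamma, "Empirical evidence equilibria in stochastic games," *Proc. IEEE CDC*, pp. 5780–5785, 2012.

[2] A. Hamed, J. R. Marden and J. S. Shamma, "Learning empirical evidence equilibria under weak environmental coupling," arXiv:2605.17848, 2026.

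[3] I. Esponda and D. Pouzo, "Berk–Nash equilibrium: A framework for modeling agents with misspecified models," *Econometrica*, vol. 84, 2016.

[4] G. Arslan and S. Yüksel, "Subjective equilibria under beliefs of exogenous uncertainty for dynamic games," *SIAM J. Control Optim.*, vol. 61, 2023.

[5] B. Yongacoglu, G. Arslan and S. Yüksel, "Mean-field games with finitely many players: Independent learning and subjectivity," arXiv:2209.05703, 2022.

[6] A. D. Kara and S. Yüksel, "Q-learning for stochastic control under general information structures and non-Markovian environments," arXiv:2311.00123, 2023.

[7] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[8] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, 1997.

[9] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

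[10] Y. E. Demirci, A. D. Kara and S. Yüksel, "Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning," arXiv:2409.04351, 2024.

[11] P. J. Schweitzer, "Perturbation theory and finite Markov chains," *J. Appl. Probab.*, vol. 5, 1968.

[12] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," arXiv:2406.16249, 2024.

[13] P. Kairouz, S. Oh and P. Viswanath, "The composition theorem for differential privacy," *Proc. ICML*, 2015.

[14] J. Murtagh and S. Vadhan, "The complexity of computing the optimal composition of differential privacy," *Proc. TCC*, 2016.

[15] M. G. Azar, R. Munos and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

## Appendix

The proofs follow the order of the statements. An auxiliary proposition on models precedes the proof of Theorem 3.4.

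### Proof of Proposition 3.3

**(1) Comparing trajectories.** Run the agent's presumed dynamics twice from the same state, with the same rules for actions and state updates. One run draws every signal from $\nu$. The other uses models that are $\omega$-close to $\nu$ and may vary with the stage. We claim that the laws of the first $h$ stages differ in total variation by at most $v_h$, where
$$v_1=\omega,\qquad\sum_{h\ge0}\delta^hv_{h+1}=L. \tag{6}$$
In the additive case, coupling the signals stage by stage gives $v_h=h\omega$.

In the relative case, assume $\omega>0$, since otherwise the runs agree. We use the reduction of [13], [14]. Let $p,q$ be the signal distributions of the two runs at a given stage and state. By relative closeness,
$$u_\pm=\frac{p+q}2\pm\frac{p-q}{2\omega}$$
are probability vectors, and
$$p=\tfrac{1+\omega}2u_++\tfrac{1-\omega}2u_-,\qquad q=\tfrac{1-\omega}2u_++\tfrac{1+\omega}2u_-.$$
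Each run can thus be generated by tossing one independent sign per stage and drawing the signal from $u_+$ or $u_-$ accordingly. The runs differ only in the mean of the signs, which is $\omega$ or $-\omega$. We may take $v_h$ to be the distance between these two laws of $h$ signs.

Their likelihood ratio exceeds one exactly when the signs have positive sum. Hence $v_h=\mathbb E\operatorname{sgn}S_h$, where $S_h$ is a sum of $h$ independent signs of mean $\omega$ and $\operatorname{sgn}0=0$.

A step from $0$ raises the expected sign by $\omega$. The events $\{S_h=1,S_{h+1}=0\}$ and $\{S_h=-1,S_{h+1}=0\}$ are equally likely, so their contributions cancel. No other step changes the sign. Therefore $v_{h+1}-v_h=\omega\,\mathbb P(S_h=0)$, and
$$\sum_{h\ge0}\delta^h\,\mathbb E\operatorname{sgn}S_{h+1}=\frac\omega{1-\delta}\sum_{j\ge0}\binom{2j}j\Big(\frac{\delta^2(1-\omega^2)}4\Big)^j=F_\delta(\omega). \tag{7}$$

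**(2) Removing the initialization.** Define $\tilde Q^{(0)}=Q^\nu$ and $\tilde Q^{(t+1)}=\mathcal T_{\mu^{(t)}}\tilde Q^{(t)}$. By contraction,
$$\|Q^{(t)}-\tilde Q^{(t)}\|_\infty\le\delta^t\|Q^{(0)}-Q^\nu\|_\infty. \tag{8}$$
By backward induction, $\tilde Q^{(t)}$ is the optimal Q-function when the signal at stage $h$ is drawn from $\mu^{(t-1-h)}$ for $h<t$ and from $\nu$ afterwards. Using $\nu$ throughout changes the value of any policy by at most $2GL$, by (6). Thus $\|\tilde Q^{(t)}-Q^\nu\|_\infty\le2GL$, and (i) follows.

**(3) Preserving the action gaps.** Suppose $\xi>2R\Lambda$. We prove by induction that, under every $\tilde Q^{(t)}$, the action $\sigma^*(y)$ beats each rival by at least $\xi-2R\Lambda$. This holds at $t=0$. If it holds before time $t$, then $\tilde Q^{(t)}(y,a)$ is the value of playing $a$ and then following $\sigma^*$, under the models of step (2).

Fix $y=(z,x)$, $a=\sigma^*(y)$ and $a'\ne a$. For each signal $s$ there are probability vectors $\psi_s,\psi_s'$ with
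$$\varphi(x,s,a)-\varphi(x,s,a')=c(\psi_s-\psi_s').$$
Indeed, the positive and negative parts of the left side have equal mass at most $c$, and we can add a common measure to both. Consequently,
$$\tilde Q^{(t)}(y,a)-\tilde Q^{(t)}(y,a')=\mathbb E\big[g(x,a,s^0)-g(x,a',s^0)\big]+c(J-J').$$
Here $J$ is the expectation of $\sum_{h\ge1}\delta^hg(x^h,\sigma^*(y^h),s^h)$ when $x^1\sim\psi_{s^0}$, and $J'$ is defined likewise with $\psi'$. The same identity holds for $Q^\nu$, with all signals drawn from $\nu$.

Compare the two identities. The first integrand has oscillation at most $2R$, so its expectation changes by at most $2R\omega$. Each of $J,J'$ changes by at most
$$R\sum_{h\ge1}\delta^hv_{h+1}=R(L-\omega).$$
The gap therefore changes by at most $2R\omega+2cR(L-\omega)=2R\Lambda$. This completes the induction, and (8) gives (ii). ∎

### Confinement of the models

Under (A), put
$$\eta=\log\frac{1+\theta}{1-\theta},\qquad\rho_i=\Delta\beta^{k_i}+\frac{\beta\eta}{1-\beta},$$
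and let $\mathcal C_i(y)$ be the set of probability vectors $u$ satisfying
$$(1-\theta)e^{-\rho_i}\nu_i^U(y)\le u\le(1+\theta)e^{\rho_i}\nu_i^U(y).$$
Under (B), let $\mathcal C_i(y)$ consist of those with $\mathrm{TV}(u,\nu_i^U(y))\le\omega_i/2$. In both cases the set is compact, is convex, and contains $\nu_i^U(y)$. From now on, "close" means relatively close under (A) and additively close under (B).

**Proposition A.1.** *Under Assumptions 2.1 and 3.2, the following hold.*

*(i) Any two models with values in the sets $\mathcal C_i(y)$ are $\omega_i$-close.*

*(ii) For every $\sigma$ and $y$, $\mu_i^\sigma(y)\in\mathcal C_i(y)$.*

*(iii) Let each agent act by any rule based on its own history and private randomness. Almost surely, agent $i$ visits every $y$ infinitely often, and the distance from $\hat\mu_i^{(h)}(y)$ to $\mathcal C_i(y)$ tends to zero.*

*Proof.* **(1) Diameter of the sets.** Under (B), claim (i) is the triangle inequality. Under (A), corresponding entries of two vectors in $\mathcal C_i(y)$ have ratio at most $e^{\eta+2\rho_i}$. Their difference divided by their sum is then at most $\tanh(\eta/2+\rho_i)=\omega_i$.

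**(2) Eliminating the other agents under (A).** Let the agents act as in (iii). Let $H^h$ consist of agent $i$'s states up to stage $h$ and its earlier actions and signals. Let $p^h$ be the law of $w^h$ given $H^h$. Write $\mathsf B_s(p)$ for the normalization of the vector $(p(w)M_i(w)[s])_w$.

The history $H^{h+1}$ adds $(a_i^h,s_i^h,x_i^{h+1})$ to $H^h$. Given $(H^h,w^h=w)$, the only factor in the likelihood of this triple that depends on $w$ is $M_i(w)[s_i^h]$. So $w^h$ has law $\mathsf B_{s_i^h}(p^h)$ given $H^{h+1}$, and
$$p^{h+1}(v)=\sum_w\mathsf B_{s_i^h}(p^h)(w)\;\mathbb E\big[\Phi_{wv}(a^h)\mid w^h=w,H^{h+1}\big].$$
The other agents enter only through the last expectation, which lies between $(1-\theta)(\Phi_U)_{wv}$ and $(1+\theta)(\Phi_U)_{wv}$. Setting $r^{h+1}=\mathsf B_{s_i^h}(p^h)\Phi_U$, we obtain
$$(1-\theta)r^h\le p^h\le(1+\theta)r^h\qquad(h\ge1). \tag{9}$$

**(3) Forgetting the distant past.** For nonzero nonnegative vectors with the same support, define Hilbert's distance over that support by
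$$d_H(u,v)=\max\log(u/v)-\min\log(u/v).$$
The map $\mathsf B_s$ does not increase it. Birkhoff's theorem [7] states that $d_H(u\Phi_U,v\Phi_U)\le\beta\,d_H(u,v)$. Moreover, any two mixtures of the rows of $\Phi_U$ are within distance $\Delta$.

Fix $h>k_i$. Let $q^{h-k_i}$ be the stationary distribution of $\Phi_U$, and put $q^{j+1}=\mathsf B_{s_i^j}(q^j)\Phi_U$. Then $q^hM_i=\nu_i^U(y_i^h)$. The distances $d_j=d_H(r^j,q^j)$ satisfy $d_{h-k_i}\le\Delta$. By (9) and the triangle inequality,
$$d_{j+1}\le\beta\,d_H(p^j,q^j)\le\beta(\eta+d_j).$$
Thus $d_h\le\rho_i$. Since $r^h$ and $q^h$ are probability vectors, $e^{-\rho_i}q^h\le r^h\le e^{\rho_i}q^h$. Combining this with (9) and multiplying by $M_i$ gives
$$\mathbb P(s_i^h=\cdot\mid H^h)\in\mathcal C_i(y_i^h). \tag{10}$$
To obtain (ii), start the chain under $\sigma$ from its stationary distribution and average (10) conditionally on $y_i^h=y$.

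**(4) Empirical models under (A).** Fix a target state $y^\circ$ and put $Y_0=\{y^\circ\}$. Form $Y_{j+1}$ by adding to $Y_j$ every state from which each action can lead into $Y_j$ for some signal.

Suppose some states lie outside $\bigcup_jY_j$. Each of them has an action that keeps the agent outside this union for every signal. A strategy using those actions has a stationary distribution with no mass on $y^\circ$, contrary to Assumption 2.1. So the sets $Y_j$ exhaust the states.

By (9), every signal has conditional probability bounded away from zero after stage $0$. From any history, $y^\circ$ is therefore reached within a fixed number of stages with probability bounded away from zero. Hence it is visited infinitely often almost surely. The strong law for bounded martingale differences, applied along these visits, now gives (iii) from (10) and convexity.

**(5) Consistent models under (B).** Given the whole past and the current joint action, the law of $(w^+,y_i^+)$ is within $\varepsilon:=\varepsilon_\Phi+\varepsilon_\varphi$ of the corresponding row of $P_i$ in $\ell_1$. Hence the stationary marginal $p$ of $(w,y_i)$ under any $\sigma$ satisfies $\|p-pP_i\|_1\le\varepsilon$.

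For any probability vector $p$,
$$(p-\pi_i)(I-P_i+\mathbf1\pi_i)=p-pP_i,$$
so $\|p-\pi_i\|_1\le\kappa_i\|p-pP_i\|_1$. Whenever $p(y)>0$, it follows that
$$\|p(\cdot\mid y)-\pi_i(\cdot\mid y)\|_1\le\frac{|p(y)-\pi_i(y)|+\|p(\cdot,y)-\pi_i(\cdot,y)\|_1}{\pi_i(y)}\le\frac{\kappa_i\|p-pP_i\|_1}{\underline\pi_i}. \tag{11}$$
The last step uses that $|p(y)-\pi_i(y)|$ is at most the $\ell_1$ mass of $p-\pi_i$ away from $y$. Multiplying the conditional laws by $M_i$ proves (ii).

**(6) Empirical models under (B).** Let $\hat p_h$ be the empirical distribution of $(w,y_i)$ up to stage $h$. The first observation of step (5) and the martingale strong law give $\limsup\|\hat p_h-\hat p_hP_i\|_1\le\varepsilon$ almost surely. In particular,
$$\liminf\hat p_h(y)\ge\underline\pi_i(1-\omega_i/2)>0.$$
Applying the same law to the signals gives $\hat\mu_i^{(h)}(y)-\hat p_h(\cdot\mid y)M_i\to0$. Now (11) proves (iii). ∎

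### Proof of Theorem 3.4

By Proposition A.1, every consistent model of agent $i$ is $\omega_i$-close to $\nu_i$. Proposition 3.3(ii) therefore gives $\sigma^{(t)}=\sigma^*$ for $t\ge t_0$. From then on $\mu^{(t)}=\mu^*$, and the rate follows from the contraction property of $\mathcal T_{\mu_i^*}$.

Now take any joint strategy $\sigma$, pure or mixed. Apply Proposition 3.3(ii) to the constant sequence $\mu_i^\sigma$, starting at $Q^{\mu_i^\sigma}$. These iterates are constant, so $\sigma_i^*$ is the only greedy strategy for $Q^{\mu_i^\sigma}$. Hence $(\sigma,\mu^\sigma)$ is an EEE if and only if $\sigma=\sigma^*$. ∎

### Proof of Theorem 3.5(a)

**(1) Construction.** The function $\Lambda(m)=(1-c)m+cF_\delta(m)$ is odd, continuous and strictly increasing. Choose $\theta'\in(0,\theta)$ and $B_1,B_2$ so that
$$\max\{0,\xi-2\Lambda(\theta)\}<B_1<2\Lambda(\theta')<B_2<2\Lambda(\theta). \tag{12}$$
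Let $\epsilon>0$ be smaller than each of the four gaps in (12).

There are two groups of $n$ agents, with $n$ odd. Environment states and actions are signs, $s_i=w$, and $z_i$ consists of the last $k$ signals. If the majority actions of the two groups are $b_1,b_2$, then $w^+$ has mean $m(b_1,b_2)$, where
$$m(+,\pm)=\theta,\qquad m(-,+)=-\theta,\qquad m(-,-)=-\theta'.$$
With $\Phi_U$ uniform, we have $\Delta=0$, and both $\varepsilon_\Phi$ and the relative coupling equal $\theta$.

The local states are a decision state $o$ and pairs $(\ell,u)$, with label $\ell=\pm1$ and counter $u\in\{-K,\dots,K\}$. With probability $\zeta>0$, the local state jumps to a uniformly random state. Otherwise:

- From $o$ it moves to $(\ell,s)$, where $\ell$ is a random sign of mean $ca$.
- From $(\ell,u)$ it moves to $(\ell,u+s)$, with the counter clipped at $\pm K$.

Averaging this kernel over the two actions gives a kernel $\varphi_{U,i}$ for which $\varepsilon_\varphi\le c$. The payoffs in group $j$ are
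$$g(o,a,s)=as-B_j\mathbf1_{a=-1},\qquad g((\ell,u),a,s)=\ell\operatorname{sgn}(u+s)-4\Lambda(\theta)\mathbf1_{a\ne\ell}.$$
They are bounded by $G=1+4\Lambda(\theta)$.

Under any strategy, a common joint state can be reached from every state. Each $y_i$ has stationary mass at least
$$\frac{\zeta}{4K+3}\Big(\frac{1-\theta}2\Big)^k. \tag{13}$$
So Assumption 2.1 holds.

At a labelled state the action does not affect the presumed dynamics. The greedy action there is always $\ell$, with gap $4\Lambda(\theta)>\xi$. A greedy strategy is thus determined by its action at $o$.

**(2) Consistent models.** Suppose every agent of group $j$ chooses $b_j$ at $o$. Regard $o$ as a third label. The agents' labels then form independent Markov chains that do not depend on the signals. In stationarity, the actions within a group are therefore independent and identically distributed, with a law that does not depend on $n$. The balance equations give
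$$\zeta\big(\mathbb P(\ell=1)-\mathbb P(\ell=-1)\big)=(1-\zeta)\,c\,b_j\,\mathbb P(o).$$
The mean action is $b_j\mathbb P(o)+\mathbb P(\ell=1)-\mathbb P(\ell=-1)$, which is nonzero and has sign $b_j$.

As $n\to\infty$, the majorities at stage $h-1$ thus equal $(b_1,b_2)$ with probability tending to one. Since (13) does not depend on $n$, this remains true conditionally on any value of $y_i^h$. Given those majorities, $w^h$ is independent of $y_i^h$. Hence all consistent models are additively $\gamma_n$-close to the constant model of mean $m(b_1,b_2)$, where $\gamma_n\to0$.

**(3) The advantage at the decision state.** For independent signs $s^h$ of means $m_h$, define
$$D(m_0,m_1,\dots)=2m_0+2c\sum_{h\ge1}\delta^h\,\mathbb E\operatorname{sgn}(s^0+\dots+s^h).$$
This is nondecreasing in each $m_h$. By (7) and symmetry, it equals $2\Lambda(m)$ when every $m_h=m$. Without jumps or clipping, the advantage of action $+1$ over $-1$ at $o$ would be exactly $B_j+D$.

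Now let the stage-$h$ model be $\gamma_n$-close to the constant model of mean $m_h$. The presumed dynamics can be coupled with the ideal ones so that the first $K$ payoffs agree, except with probability at most $K(\zeta+\gamma_n)$. The advantage therefore differs from $B_j+D$ by at most
$$\frac{4G}{1-\delta}\big(\delta^K+K(\zeta+\gamma_n)\big).$$
Choose $K$, then $\zeta$, then $n$, to make this less than $\epsilon$.

**(4) The equilibrium.** If all agents choose $+1$ at $o$, their advantage under the consistent model exceeds $B_1+2\Lambda(\theta)-\epsilon>\xi$. This profile is therefore an EEE with margins above $\xi$. Its payoffs range over $[-1,1]$, and no payoff varies with the signal by more than $2$. So $R_i=2$.

**(5) Oscillation.** Start every agent at the Bellman fixed point of the constant model of mean $-\theta$, and break ties in favor of $+1$. By symmetry, agents in the same group have the same iterates.

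Suppose group 1 has chosen $-1$ at all earlier iterations. As in step (2) of the proof of Proposition 3.3, the current iterate is the value under the earlier models in reverse order, followed by the initial model. Each of these is $\gamma_n$-close to a constant model of mean at most $-\theta'$. The advantage in group 1 is thus at most $B_1-2\Lambda(\theta')+\epsilon<0$. By induction, group 1 chooses $-1$ forever.

If group 2 eventually kept one choice, its model would become constant, and its Q-values would converge to the corresponding fixed point.

- If it kept $+1$, its limiting advantage would be at most $B_2-2\Lambda(\theta)+\epsilon<0$.
- If it kept $-1$, its limiting advantage would be at least $B_2-2\Lambda(\theta')-\epsilon>0$.

Both cases contradict greediness, so group 2 switches infinitely often. ∎

### Proof of Theorem 3.5(b)

**(1) Construction.** Let $w,x,a$ be signs, and let $w^+$ have mean $\beta w$ regardless of the action. Then $\theta=0$ and $\Delta=2\log\frac{1+\beta}{1-\beta}$, so the forgetting rate is $\beta$. The signal is $w$ or the erasure $0$, each with probability $1/2$. The memory consists of the last $k$ signals.

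With independent signs $\chi$ of mean $r\in(0,1)$, set
$$x^+=\begin{cases}\chi as,&s\ne0,\\ \chi x,&s=0,\end{cases}\qquad g(x,a,s)=axs.$$
The joint chain is irreducible under every strategy, and the range is $2$.

Let $\ell$ be the last nonzero signal before the current stage, and let $N\ge1$ be its age. The memory determines $(\ell,N)$ if $N\le k$, and consists of erasures otherwise. For $b=\pm1$, let $\sigma^b$ play $x\ell$ if $N\le k$ and $b$ if $N>k$.

**(2) Consistent models.** Under $\sigma^b$, put $u=x\ell$. If $s\ne0$ and $N>k$, then $u^+=\chi b$, and we call this a reset. In all other cases $u^+=\chi u$. In the stationary process, $u$ is therefore a function of past erasure positions and past signs $\chi$, which are independent of the path of $w$. For $N\le k$, this gives
$$\mathbb E[s\mid z,x]=\beta^N\ell/2.$$

For $N>k$, let $\tau$ be the number of stages since the last reset, which is almost surely finite. Negating the path of $w$ preserves its law and negates both $x$ and $s$. Hence, for either value of $x$,
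$$\mathbb E[xs\mid N>k,x]=\tfrac12\,\mathbb E[u\beta^N\mid N>k]=\tfrac12\,b\,\alpha_r,\qquad \alpha_r:=\mathbb E[r^\tau\beta^N\mid N>k].$$
As $r\to1$,
$$\alpha_r\to\sum_{j>k}2^{k-j}\beta^j=\frac{\beta^{k+1}}{2-\beta}.$$
Fix $r$ with $\alpha_r>\beta^{k+1}/2$.

**(3) Optimality.** By step (2), $\sigma^b$ maximizes the expected stage payoff under its consistent model. The gap is $\beta^N$ if $N\le k$ and $\alpha_r$ otherwise.

The maximal stage payoff depends only on $\min\{N,k+1\}$. The model gives erasures probability $1/2$ at every state, so this quantity evolves as a Markov chain unaffected by the actions. Continuation values are therefore the same for both actions. Thus $\sigma^+$ and $\sigma^-$ are both EEE strategies, each with margin $\min\{\beta^k,\alpha_r\}>\beta^{k+1}/2$. ∎

### Proof of Theorem 3.6

**(1) The strategies settle.** By continuity, (4) still holds with each $\omega_i$ replaced by some $\omega_i'\in(\omega_i,1)$ and $L_i$ adjusted accordingly. By Proposition A.1, almost surely $\hat\mu_i^{(h)}$ is $\omega_i'$-close to $\nu_i$ for all large $h$. Under (A), this uses that all vectors in $\mathcal C_i(y)$ have entries bounded away from zero. Proposition 3.3(ii) holds for arbitrary model sequences, so it applies along each such sample path. Every agent therefore eventually plays $\sigma_i^*$.

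**(2) The models and values converge.** For each integer $h_0$, consider the play that uses the same random draws, follows the online iteration before stage $h_0$, and follows $\sigma^*$ afterwards. By Assumption 2.1 and the ergodic theorem for finite chains, its empirical models converge almost surely to $\mu^*$. By step (1), the actual play almost surely coincides with one of these countably many plays. Hence $\hat\mu_i^{(h)}\to\mu_i^*$.

Finally, apply Proposition 3.3(i) from a late stage, with $\nu=\mu_i^*$ and arbitrarily small additive $\omega$. This gives $Q_i^{(h)}\to Q^{\mu_i^*}$. ∎
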